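# Why Does Log-Convexity Decide Balancedness? A Factor-by-Factor Proof for Gibbs Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Sang (2022) showed that a Gibbs random partition favors unbalanced cluster sizes exactly when its weight sequence is log-convex, and favors balanced sizes exactly when that sequence is log-concave. Their argument rests on the theorem that comparable integer partitions are joined by a chain of one-point moves. We give a self-contained proof that compares the two partitions directly. Each probability is written as a product of reallocation weights, and one line of counting orders the two products factor by factor. The argument treats both cases together, uses no logarithms or intermediate partitions, and allows zero weights. We also make explicit a nondegeneracy condition that the converse needs, and confirm Lee and Sang's conjecture that every infinitely exchangeable partition is balance-averse.

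## 1. Introduction

A prior on partitions expresses beliefs about how many clusters there are and about how evenly the data are spread over them. For Gibbs partitions (Pitman, 2006; Gnedin and Pitman, 2006), the second belief is governed by a single sequence $\boldsymbol W$ of cluster weights. The main theorem of Lee and Sang (2022, Theorem 3.2) makes this precise: the model is *balance-averse* if and only if $\boldsymbol W$ is log-convex, and *balance-seeking* if and only if $\boldsymbol W$ is log-concave.

The underlying inequality has a long history. For positive weights, the "if" direction is the majorization inequality of Hardy, Littlewood and Pólya (1929) and Karamata (1932), applied to $\log W_s$. Lee and Sang check it for a move of one datapoint. They then invoke the theorem that such moves generate the dominance order (Brylawski, 1973), a method that goes back to Muirhead (1903). Smyth (2015, Lemma 2.1) proves a version of the log-concave case by the same method.

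This leaves three questions. First, can the two probabilities be compared *directly*, without building a chain between the partitions? Second, can zero weights be included at no cost? They occur in every model with a fixed cap on cluster sizes, and they obstruct taking logarithms. Finally, is the product form needed at all once the model is projective?

**Scope and Contributions.** Our main contribution is a short proof of both directions of the characterization, using no outside result. Its counting step is classical: it is the inequality showing that conjugation of partitions reverses dominance (James and Kerber, 1981, 1.4.11). The simplification is that this count, read as a comparison of two sorted lists, already finishes the proof. Section 3.2 compares the argument with earlier ones. Section 3.3, which is independent of the main proof, answers the last question.

## 2. Backgrounds

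### 2.1. Notations

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The set $\mathcal I_n^k$ consists of the integer tuples $\boldsymbol n=(n_1,\dots,n_k)$ with $n_1\ge\dots\ge n_k\ge1$ and sum $n$. An unsorted tuple stands for its nonincreasing rearrangement.

### 2.2. Ordering Partitions by Balancedness

**Definition 2.1 (Reverse dominance).** For distinct $\boldsymbol n,\boldsymbol n'\in\mathcal I_n^k$, write $\boldsymbol n\prec\boldsymbol n'$, and call $\boldsymbol n'$ the more balanced of the two, if
$$\sum_{j\le J}n_j\ \ge\ \sum_{j\le J}n'_j\qquad (J=1,\dots,k).$$

Lee and Sang also describe this order by chains of moves from larger clusters to smaller ones. Such a move cannot increase any of these partial sums, so our comparison applies under those descriptions too. We never need the harder fact that a chain always exists.

### 2.3. Gibbs Partitions

A random partition $\Pi_n$ of $[n]$ is *exchangeable* if the probability of each set partition depends only on its cluster sizes $\boldsymbol n$. This probability $p^{(n)}(\boldsymbol n)$ is the exchangeable partition probability function (EPPF). A sequence $(\Pi_n)$ of exchangeable partitions is *infinitely exchangeable* if it is also projective, meaning that $\Pi_N$ restricted to $[n]$ has the law of $\Pi_n$ whenever $n\le N$.

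**Definition 2.2 (Gibbs partition).** Let $\boldsymbol V=(V_{n,k})$ and $\boldsymbol W=(W_s)_{s\ge1}$ be nonnegative, with $V_{1,1}=W_1=1$. The model $\mathsf{Gibbs}_{[n]}(\boldsymbol V,\boldsymbol W)$ has EPPF
$$p^{(n)}(\boldsymbol n)=V_{n,k}\prod_{j=1}^kW_{n_j}.$$

We call $\boldsymbol W$ *log-convex* if $W_s^2\le W_{s-1}W_{s+1}$ for all $s\ge2$. We call it *log-concave* if the reverse inequalities hold and no zero lies between two positive terms.

The model can reveal the shape of $\boldsymbol W$ only if it permits two clusters to be compared. Call it *nondegenerate* if, for every $m\ge4$, there is a possibly empty tuple $\boldsymbol c=(c_1,\dots,c_\ell)$ of positive integers with
$$C_m:=V_{m+c_1+\dots+c_\ell,\ \ell+2}\prod_{j=1}^{\ell}W_{c_j}>0. \tag{1}$$
It suffices that $V_{m,2}>0$ for all $m\ge4$. This covers every Ewens–Pitman model other than the one-block partition, as well as the exchangeable sequence of clusters (ESC) models of Betancourt et al. (2022) with a fixed size distribution.

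## 3. Balancedness of Gibbs Partitions, Factor by Factor

### 3.1. Why Does Log-Convexity Decide?

**Definition 3.1 (Lee and Sang, 2022).** An EPPF $p^{(n)}$ is *balance-averse* if $p^{(n)}(\boldsymbol n)\ge p^{(n)}(\boldsymbol n')$ whenever $\boldsymbol n\prec\boldsymbol n'$. It is *balance-seeking* if $p^{(n)}(\boldsymbol n)\le p^{(n)}(\boldsymbol n')$ whenever $\boldsymbol n\prec\boldsymbol n'$.

The characterization reads as follows. Its full proof is in Appendix A.1.

**Theorem 3.2 (Lee and Sang, 2022).** *Let $p^{(n)}$, $n\ge1$, be the EPPFs of $\mathsf{Gibbs}_{[n]}(\boldsymbol V,\boldsymbol W)$.*

- *If $\boldsymbol W$ is log-convex, every $p^{(n)}$ is balance-averse.*
- *If $\boldsymbol W$ is log-concave, every $p^{(n)}$ is balance-seeking.*

*For a nondegenerate model, both converses hold.*

To see the idea, grow each cluster one point at a time. After its first member, the points of a cluster of size $n_j$ join it when it has size $1,2,\dots,n_j-1$. Pool these numbers over all clusters and sort them as
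$$r_1\ge r_2\ge\dots\ge r_{n-k}.$$
We call them the *joining sizes* of $\boldsymbol n$. Joining a cluster of size $s$ contributes the reallocation weight
$$f(s)=W_{s+1}/W_s,\qquad\text{with } f(s)=0\text{ if }W_s=0.$$
A more balanced partition has joining sizes that are no larger *in every position*, as Table 1 illustrates. A monotone $f$ therefore orders the probabilities one factor at a time.

| $\boldsymbol n$ | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ | $r_6$ | $r_7$ |
|---|---|---|---|---|---|---|---|
| $(7,2,1)$ | 6 | 5 | 4 | 3 | 2 | 1 | 1 |
| $(5,3,2)$ | 4 | 3 | 2 | 2 | 1 | 1 | 1 |
| $(4,3,3)$ | 3 | 2 | 2 | 2 | 1 | 1 | 1 |

*Table 1. Joining sizes of $(7,2,1)\prec(5,3,2)\prec(4,3,3)$. Every column is nonincreasing.*

Strict inequalities come from the same comparison; see Appendix A.2.

**Corollary 3.3.** *Suppose that $\boldsymbol W$ is positive, $V_{n,k}>0$, and $\boldsymbol n\prec\boldsymbol n'$ in $\mathcal I_n^k$. If $f$ is strictly increasing, then $p^{(n)}(\boldsymbol n)>p^{(n)}(\boldsymbol n')$. If $f$ is strictly decreasing, then $p^{(n)}(\boldsymbol n)<p^{(n)}(\boldsymbol n')$.*

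**Examples.** The weights $W_s=\Gamma(s-\sigma)/\Gamma(1-\sigma)$ with $-\infty<\sigma<1$ arise from Dirichlet, Pitman–Yor and Dirichlet-multinomial models. They give $f(s)=s-\sigma$, so Corollary 3.3 applies. The ESC model with zero-truncated $\mathsf{Binomial}(N,q)$ sizes gives $f(s)=(N-s)_+\,q/(1-q)$. It is balance-seeking, and its weights vanish for $s>N$.

**Remark.** Nondegeneracy does not appear in the original statement, but the original proof of the converse cancels a factor of the form (1). The converse is false without such a condition. For any positive $\boldsymbol W$, take $V_{n,1}=1/W_n$ and $V_{n,k}=0$ for $k\ge2$. The resulting one-block partition is both balance-averse and balance-seeking.

To obtain the three-term inequalities we use (1) only for even $m$, exactly as the original proof does. Odd $m$ enter only to exclude internal zeros, a step not spelled out there, and they cannot simply be omitted. Indeed, take $\boldsymbol W=(1,0,0,1,0,0,0,\dots)$. Let $V_{n,k}$ be positive exactly when $k=n$, or when $k=2$ and $n$ is even, and normalize. Only the sizes $(1,\dots,1)$ and $(4,4)$ then have positive probability. This model is balance-seeking although $\boldsymbol W$ has internal zeros.

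### 3.2. Comparison with Earlier Proofs

Table 2 lists what the standard arguments must establish to get from Definition 2.1 to the ordering of probabilities. Marshall et al. (2011) is a general reference for them.

| Method | Steps required |
|---|---|
| One-point moves (Smyth, 2015; Lee and Sang, 2022) | Locate a move; show that it preserves dominance over the target; iterate; prove the inequality for one move |
| Convex hull (see Simon, 2023, §4) | Take logarithms; interpolate; prove that $\boldsymbol n'$ is an average of permutations of $\boldsymbol n$; apply Jensen's inequality |
| Summation by parts (Fuchs, 1947) | Take logarithms; form the slopes between $n_j$ and $n'_j$; prove that they are monotone in $j$; sum by parts |
| Hinge functions (Hardy et al., 1929; Karamata, 1932) | Take logarithms; expand in an affine part and the functions $(s-t)_+$; compare the sums $\sum_j(n_j-t)_+$; recombine |
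| This paper | Compare the sums $\sum_j(n_j-t)_+$, which count joining sizes; multiply |

*Table 2. Routes to the "if" direction of Theorem 3.2.*

The hinge-function proof is the closest to ours. We keep its counting inequality and drop the logarithms, the expansion and the recombination. In their place we use the familiar fact that comparing how many entries reach each threshold compares two sorted lists entrywise.

The three logarithmic routes also need extra care when weights vanish. The route through one-point moves is brief once the chain theorem is granted. Our count replaces both that theorem and the inequality for a single move.

### 3.3. Projective Models Without Product Form

Lee and Sang combine Theorem 3.2 with the classification of Gnedin and Pitman (2006) to show that infinitely exchangeable Gibbs partitions are balance-averse. They conjecture that the Gibbs assumption is unnecessary. Appendix A.3 deduces this from Muirhead's inequality, without any classification. We are not aware of an earlier record of this deduction.

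**Theorem 3.4.** *Every infinitely exchangeable random partition is balance-averse.*

## 4. Concluding Remarks

The proof gives a literal reading of "the rich get richer". The arrivals that build a less balanced partition can be paired with those that build a more balanced one, so that each joins a cluster at least as large as its partner's. If larger clusters attract more, every pair favors the less balanced partition. If they attract less, every pair favors the more balanced one. By Theorem 3.4, an exchangeable model that strictly prefers the more balanced member of even one comparable pair must give up projectivity.

## References

Betancourt, B., Zanella, G., and Steorts, R. C. Random partition models for microclustering tasks. *J. Amer. Statist. Assoc.*, 117, 2022.

Brylawski, T. The lattice of integer partitions. *Discrete Math.*, 6:201–219, 1973.

Diaconis, P. and Freedman, D. Finite exchangeable sequences. *Ann. Probab.*, 8:745–764, 1980.

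Fuchs, L. A new proof of an inequality of Hardy–Littlewood–Pólya. *Mat. Tidsskr. B*, 53–54, 1947.

Gnedin, A. and Pitman, J. Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.*, 138:5674–5685, 2006.

Hardy, G. H., Littlewood, J. E., and Pólya, G. Some simple inequalities satisfied by convex functions. *Messenger of Math.*, 58:145–152, 1929.

James, G. and Kerber, A. *The Representation Theory of the Symmetric Group*. Addison-Wesley, 1981.

Karamata, J. Sur une inégalité relative aux fonctions convexes. *Publ. Math. Univ. Belgrade*, 1:145–148, 1932.

Kingman, J. F. C. The representation of partition structures. *J. London Math. Soc.*, 18:374–380, 1978.

Lee, C. J. and Sang, H. Why the rich get richer? On the balancedness of random partition models. In *ICML*, 2022. arXiv:2201.12697.

Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

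Muirhead, R. F. Some methods applicable to identities and inequalities of symmetric algebraic functions of $n$ letters. *Proc. Edinburgh Math. Soc.*, 21, 1903.

Pitman, J. *Combinatorial Stochastic Processes*. Springer, 2006.

Simon, B. A tale of three coauthors. arXiv:2311.10031, 2023.

Smyth, C. A probabilistic characterization of the dominance order on partitions. arXiv:1512.04084, 2015.

## A. Proofs of Theorems

### A.1. Proof of Theorem 3.2

**(From the weights to balancedness.)** Under either hypothesis, $W_s=0$ forces $W_{s+1}=0$. For log-concave $\boldsymbol W$ this holds by definition, since $W_1=1$. For log-convex $\boldsymbol W$ it follows from $W_{s+1}^2\le W_sW_{s+2}$. Hence $W_s=f(1)\cdots f(s-1)$ for all $s$, and
$$p^{(n)}(\boldsymbol n)=V_{n,k}\prod_{i=1}^{n-k}f(r_i). \tag{2}$$
The function $f$ is nondecreasing in the log-convex case and nonincreasing in the log-concave case. Indeed, for $s\ge2$, divide the three-term inequality by $W_{s-1}W_s$ if $W_s>0$; otherwise $f(s-1)=f(s)=0$.

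Let $\boldsymbol n\prec\boldsymbol n'$ have joining sizes $(r_i)$ and $(r'_i)$. Since $f\ge0$, by (2) it suffices to show that $r_i\ge r'_i$ for each $i$. Put $t=r'_i$, and let $J$ be the number of parts of $\boldsymbol n'$ exceeding $t$. A cluster of size $a$ contributes $(a-t)_+$ joining sizes that are at least $t$. Since $r'_1,\dots,r'_i\ge t$,
$$i\ \le\ \sum_{j\le J}(n'_j-t)\ \le\ \sum_{j\le J}(n_j-t)\ \le\ \sum_{j=1}^k(n_j-t)_+ .$$
So $\boldsymbol n$ has at least $i$ joining sizes that are at least $t$. That is, $r_i\ge t=r'_i$.

**(From balancedness to the weights.)** Let $(a,b)\prec(a',b')$ in $\mathcal I_m^2$, and take $\boldsymbol c$ from (1). Then $(a,b,\boldsymbol c)\prec(a',b',\boldsymbol c)$. To see this, take any $J$ entries of the latter tuple. Replacing a lone $a'$ or $b'$ by $a$, or the pair $a',b'$ by $a,b$, does not lower their sum.

The two tuples have EPPF values $C_mW_aW_b$ and $C_mW_{a'}W_{b'}$, with $C_m>0$. Thus $W_aW_b\ge W_{a'}W_{b'}$ in a balance-averse model, and $W_aW_b\le W_{a'}W_{b'}$ in a balance-seeking one.

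For $s\ge2$, the pair $(s+1,s-1)\prec(s,s)$ gives the required three-term inequality in each case. In the balance-seeking case, $(s+1,1)\prec(s,2)$ also gives $W_{s+1}\le W_sW_2$, which excludes internal zeros. ∎

### A.2. Proof of Corollary 3.3

The value $t\ge1$ occurs among the joining sizes $\#\{j:n_j>t\}$ times. Given $k$, the joining sizes therefore determine $\boldsymbol n$. As $\boldsymbol n\ne\boldsymbol n'$, one of the inequalities $r_i\ge r'_i$ is strict. All factors in (2) are positive and $f$ is strictly monotone, so the products are strictly ordered. ∎

### A.3. Proof of Theorem 3.4

We use Muirhead's (1903) inequality: if $\boldsymbol n\prec\boldsymbol n'$ in $\mathcal I_n^k$ and $y_1,\dots,y_k\ge0$, then
$$\sum_{\tau}\prod_{j=1}^k y_{\tau(j)}^{\,n_j}\ \ge\ \sum_{\tau}\prod_{j=1}^k y_{\tau(j)}^{\,n'_j}, \tag{3}$$
where $\tau$ ranges over the permutations of $[k]$. The rest is the standard comparison of sampling with and without replacement (Diaconis and Freedman, 1980), which gives a finite form of Kingman's (1978) paintbox.

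Fix $N\ge n$. Draw $I_1,\dots,I_n$ independently and uniformly from $[N]$, independently of $\Pi_N$. Form a partition of $[n]$ by putting $i$ and $j$ together when $I_i$ and $I_j$ lie in the same cluster of $\Pi_N$. If $x_1,\dots,x_K$ are the cluster proportions of $\Pi_N$, this new partition has EPPF
$$q_N(\boldsymbol n)=\mathbb E\sum_{\substack{l_1,\dots,l_k\in[K]\\ \text{distinct}}}\ \prod_{j=1}^k x_{l_j}^{\,n_j}.$$
Group the terms by the set $\{l_1,\dots,l_k\}$ and apply (3) to each group. This gives $q_N(\boldsymbol n)\ge q_N(\boldsymbol n')$ whenever $\boldsymbol n\prec\boldsymbol n'$.

The draws are distinct with probability at least $1-\binom n2/N$. Conditionally on that event, the new partition has the law of $\Pi_n$, by exchangeability and projectivity. Hence $|q_N-p^{(n)}|\le\binom n2/N$ pointwise. Letting $N\to\infty$ yields $p^{(n)}(\boldsymbol n)\ge p^{(n)}(\boldsymbol n')$. ∎
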